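# Risk Measures with Symmetric Upper Probabilities: Stratification without Law Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A law invariant coherent risk measure lies between the Marcinkiewicz and Lorentz norms of its fundamental function, which records its upper probability. We ask what remains true if only the upper probability is law invariant, so that equally likely events carry equal risk and no symmetry is assumed for other losses. We show that the base probability must still belong to the envelope, and that the risk measure is either the expectation or strictly risk averse. For a continuous concave fundamental function, the lowest possible risk of a loss is the maximum of a circular convolution. This formula also identifies the upper probabilities that force law invariance. The Marcinkiewicz lower bound fails in general, but only by a universal factor, whose best value is $\kappa=\max_{x>0}(1+1/x)(1-e^{-x})=1.2984\ldots$. For the translation equivariant Marcinkiewicz norm, the best factor is $1+\kappa$.

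## 1 Introduction

In distributionally robust learning, an adversary reweights the data within an ambiguity set, and the resulting worst-case loss is a coherent risk measure. A modest form of impartiality is to require that the largest weight a subgroup can receive depend only on its size. The usual assumption of law invariance is stronger: any two losses with the same distribution must have the same risk. The first condition concerns only upper probabilities of events, while the second concerns all gambles.

Fröhlich and Williamson (2024) stratify the law invariant coherent risk measures by their upper probabilities. If $R$ assigns upper probability $\phi(t)$ to events of probability $t$, with $\phi$ concave, then

$$\mathbb E[X]\le \|X\|_{M_\phi}\le \|X\|_{TM_\phi}\le R(X)\le \|X\|_{\Lambda_\phi},\qquad X\ge0. \tag{1}$$

The Marcinkiewicz norm $M_\phi$ and the Lorentz norm $\Lambda_\phi$ come from the classical embedding theorem (Bennett and Sharpley, 1988). The norm $TM_\phi$ is due to Fröhlich and Williamson, who interpret $TM_\phi$ and $\Lambda_\phi$ as the most optimistic and most pessimistic coherent extensions of the upper probability.

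The two ends of (1) have a different status. The upper end is the natural extension of Walley (1991), and it bounds every coherent extension. The lower bounds are proved by rearranging elements of the envelope, which requires $R$ itself to be law invariant. We therefore ask:

> How optimistic can a coherent risk measure be if we know only that its upper probability is law invariant?

### 1.1 Symmetry on Events and Symmetry on Gambles

Symmetric upper probabilities were studied by Wasserman and Kadane (1992) through symmetric sets of priors. De Cooman and Miranda (2008) show that natural extension preserves symmetry, and Liebrich and Wang (2025) recover the base probability from a law invariant functional or set function. Our concern is the asymmetric extensions of a symmetric upper probability. The partial law invariance of Shen et al. (2024) is a different weakening, which imposes invariance on a sub-$\sigma$-algebra. On finite spaces, Škulj (2019) bounds the distance between extensions of given assessments, using the fact that each extension must meet certain faces of the credal set. We start from the same observation.

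The closest precedents are in the theory of greedy bases, where a basis is called *1-democratic* if the norm of a sum of basis vectors depends only on their number. Dilworth et al. (2011) treat fundamental functions of linear growth, for which a 1-democratic unconditional basis must be equivalent to the basis of $\ell_1$. The idea that exact symmetry on indicators bounds a norm from below is theirs. Dilworth et al. (2003) obtain a bound of Marcinkiewicz type for greedy bases under a regularity condition on the fundamental function, with a constant that depends on that condition. Our inequalities impose no condition on $\phi$, and their constants are optimal.

### 1.2 Contributions

Call $R$ *event invariant* if $R(\chi_A)$ depends only on the probability of $A$. For every event invariant coherent risk measure and every bounded $X\ge0$, we prove

$$\mathbb E[X]\le R(X),\qquad \|X\|_{M_\phi}\le\kappa R(X),\qquad \|X\|_{TM_\phi}\le(1+\kappa)R(X),$$

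where

$$\kappa:=\max_{x>0}\Big(1+\frac1x\Big)(1-e^{-x})=1.2984\ldots \tag{2}$$

None of the three constants can be improved. The first inequality is strict for nonconstant $X$ unless $R=\mathbb E$ (Section 3). The second holds for all event invariant Banach function norms (Section 5). For continuous concave $\phi$, we also find the exact set of possible values of $R(X)$ for each $X$, and we determine when event invariance implies law invariance (Section 4).

## 2 Event Invariant Risk Measures

We work on $\Omega=[0,1]$ with Lebesgue measure $\mu$. A *gamble* is an element of $\mathcal L^\infty$, interpreted as a loss.

### 2.1 Envelopes and Rearrangements

A *coherent risk measure* is a functional $R:\mathcal L^\infty\to\mathbb R$ that is sublinear, monotone and translation equivariant, meaning $R(X+c)=R(X)+c$. Its *envelope* $\mathcal Q_R$ is the set of linear functionals $Q\le R$. These are finitely additive probabilities, and we write $Q(A)=Q(\chi_A)$. By the Hahn–Banach theorem, $R(X)=\max_{Q\in\mathcal Q_R}Q(X)$. We do not assume the Fatou property.

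Let $S_X(\lambda)=\mu(X>\lambda)$. The layer cake formula gives

$$Q(X)-\mathbb E[X]=\int_{\mathbb R}\big[Q(X>\lambda)-S_X(\lambda)\big]\,d\lambda. \tag{3}$$

The *decreasing rearrangement* is $X^*(s)=\inf\{\lambda:S_X(\lambda)\le s\}$ for $0<s<1$. Every gamble can be written as $X=X^*(U)$ with $U$ uniform on $(0,1)$ (Föllmer and Schied, 2016, Lemma A.32). Up to null sets,

$$\{X>\lambda\}=\{U<S_X(\lambda)\}. \tag{4}$$

### 2.2 The Fundamental Function

**Definition 1.** A monotone sublinear functional $R$, defined and finite at least on the nonnegative gambles, is *event invariant* if there is a function $\phi$ with $R(\chi_A)=\phi(\mu(A))$ for all events $A$. We call $\phi$ its *fundamental function*. If $R$ is a coherent risk measure, we call it a *coherent extension* of $\phi$.

A fundamental function need not be concave, but the classical weaker property still holds.

**Lemma 2.** *The function $\phi$ is nondecreasing, $\phi(0)=0$, and $\phi(t)/t$ is nonincreasing. In particular, $\phi$ is continuous on $(0,1]$.*

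**Proof.** The first two claims are immediate. Split an event $A$ of measure $t$ into $n$ cells of equal measure, and let $B_1,\dots,B_n$ be the unions of $k$ cyclically consecutive cells. Then $k\chi_A=\sum_j\chi_{B_j}$, so $k\phi(t)\le n\phi(kt/n)$. For $s\le t$, let $k/n$ tend to $s/t$ from below. Monotonicity gives $\phi(s)\ge(s/t)\phi(t)$. ∎

For $X\ge0$, the two Marcinkiewicz norms in (1) are

$$\|X\|_{M_\phi}=\sup_{0<t\le1}\frac{\phi(t)}t\int_0^tX^*(s)\,ds,$$

$$\|X\|_{TM_\phi}=\sup_{0<t<1}\left\{\frac{\phi(t)}t\int_0^tX^*(s)\,ds+\frac{1-\phi(t)}{1-t}\int_t^1X^*(s)\,ds\right\}.$$

Let $\Phi_{0+}$ be the class of continuous concave functions $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. For such $\phi$, the *spectral risk measure* $R_\phi(X)=\int_0^1X^*(s)\phi'(s)\,ds$ is a coherent extension of $\phi$. It equals $\|X\|_{\Lambda_\phi}$ for $X\ge0$.

## 3 Risk Aversion

For a law invariant risk measure, one proves $R\ge\mathbb E$ by averaging over the rearrangements of one element of the envelope. Here those rearrangements need not lie in the envelope. We average instead over the probabilities that attain the upper probabilities of the tail events of $X$.

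Put $h(t)=\phi(t)-t$ on $[0,1]$. For a coherent risk measure, $h(0)=h(1)=0$, so we can extend $h$ to a function of period one. Define

$$G_X(t):=\int_{\mathbb R}\big[h(t)-h(t-S_X(\lambda))\big]\,d\lambda.$$

The integrand vanishes almost everywhere outside $I_X=(\operatorname{ess\,inf}X,\operatorname{ess\,sup}X)$.

**Lemma 3.** *If $R$ is a coherent extension of $\phi$, then $R(X)\ge\mathbb E[X]+G_X(t)$ for all gambles $X$ and all $t\in[0,1]$.*

**Proof.** Write $X=X^*(U)$, let $A=\{U<t\}$, and choose $Q\in\mathcal Q_R$ with $Q(A)=\phi(t)$. Let $B=\{U<b\}$. If $b\le t$, then

$$Q(B)=Q(A)-Q(A\setminus B)\ge\phi(t)-\phi(t-b).$$

If $b>t$, then

$$Q(B)=1+Q(A)-Q(A\cup B^c)\ge1+\phi(t)-\phi(1+t-b).$$

By periodicity, both inequalities read

$$Q(U<b)\ge b+h(t)-h(t-b). \tag{5}$$

Now use (3), (4) and $R(X)\ge Q(X)$. ∎

**Theorem 4.** *Let $R$ be an event invariant coherent risk measure. Then $R\ge\mathbb E$, that is, $\mu\in\mathcal Q_R$. Moreover, either $R=\mathbb E$, or $R(X)>\mathbb E[X]$ for every nonconstant gamble $X$.*

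**Proof.** The function $h$ is bounded, measurable and periodic, so Fubini's theorem gives $\int_0^1G_X(t)\,dt=0$. Lemma 3 yields $R\ge\mathbb E$. In particular, $0\le h(t)\le1-t$ on $[0,1]$.

Suppose $R(X)=\mathbb E[X]$ for a nonconstant $X$. Then $G_X\le0$, and hence $G_X=0$ almost everywhere. Choose $t_j\uparrow1$ with $G_X(t_j)=0$. We have $h(t_j)\to0$, the function $h$ is continuous on $(0,1)$, and $0<S_X<1$ on $I_X$. Dominated convergence therefore gives

$$\int_{I_X}h(1-S_X(\lambda))\,d\lambda=0.$$

Thus $\phi(s)=s$ for some $s\in(0,1)$. By Lemma 2 and $h\ge0$, we get $\phi(t)=t$ on $[s,1]$.

Let $Q\in\mathcal Q_R$. If $\mu(B)\le1-s$, then $Q(B)=1-Q(B^c)\ge\mu(B)$. Every event is a finite disjoint union of such sets, so $Q\ge\mu$. Taking complements gives $Q=\mu$, and hence $R=\mathbb E$. ∎

The last step is an instance of the collapse to the mean found by Marinacci (2002).

The strict inequality in Theorem 4 is the *aversity* axiom of Rockafellar and Uryasev (2013). It can therefore be certified by looking at events alone.

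**Remark 5.** The inequality $R\ge\mathbb E$ extends in three directions.

(a) It holds on $n$ equally likely points, by averaging over $t=1/n,\dots,1$. Thus a closed convex set of reweightings of a sample contains the uniform weighting whenever the maximal weight of a subgroup depends only on its size.

(b) Let $\rho$ be convex, monotone and translation equivariant, with $\rho(0)=0$. Suppose that $\rho(c\chi_A)$ depends only on $c>0$ and $\mu(A)$. Then $\rho\ge\mathbb E$, because $R(X)=\lim_{c\downarrow0}\rho(cX)/c$ is coherent, event invariant and at most $\rho(X)$.

(c) Suppose that $R$ is coherent and $|R(\chi_A)-R(\chi_B)|\le\varepsilon$ whenever $\mu(A)=\mu(B)$. With $\phi(t)=\sup_{\mu(A)=t}R(\chi_A)$, inequality (5) holds up to an error $\varepsilon$. Hence $R(X)\ge\mathbb E[X]-\varepsilon$ for $0\le X\le1$.

By Theorem 4, all coherent extensions of $\phi$ have a prior in common. For a general upper probability this is false, even when it is submodular.

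**Example 6.** On $\{1,\dots,5\}$, give mass $2/11$ to each of the four pairs $\{i,i+1\}$ and mass $1/11$ to each of the three pairs $\{i,i+2\}$. Let $v(A)$ be the total mass of the pairs that meet $A$. This set function is submodular.

Define a probability $Q_A$ as follows. If a pair has exactly one element in $A$, its mass goes to that element. Otherwise its mass goes to the smaller element. Then $Q_A\le v$ and $Q_A(A)=v(A)$, so $R=\max_AQ_A$ has upper probability $v$.

For $X(i)=i$, we have $Q_A(X)=(26+2d)/11$, where $d$ counts the pairs whose larger element is in $A$ and whose smaller element is not. If $3\in A$, the pairs $34$ and $35$ are not counted, and at most one of $12,23$ and one of $24,45$ is counted. If $3\notin A$, the pairs $13$ and $23$ are not counted, and at most one of $12,24$ and one of $34,45$ is counted. Thus $d\le3$ and $R(X)\le32/11$.

The reflection $i\mapsto6-i$ preserves $v$. It turns $R$ into a second extension, all of whose priors satisfy $Q(X)\ge34/11$. The two envelopes are disjoint, although the two risk measures agree on every event. The example uses the known fact that an acyclic digraph need not have a directed cut containing half of its edges (see Alon et al., 2007).

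## 4 The Lowest Coherent Assessment

For $\phi\in\Phi_{0+}$, the bound in Lemma 3 is exact. Extend $\phi'$ with period one and define

$$(X^*\circledast\phi')(t):=\int_0^1X^*(s)\,\phi'(t-s)\,ds,\qquad \underline R_\phi(X):=\max_{0\le t\le1}(X^*\circledast\phi')(t).$$

The maximum exists because the convolution of a bounded function with an integrable one is continuous.

**Theorem 7.** *Let $\phi\in\Phi_{0+}$. For every gamble $X$,*

$$\{R(X):R\text{ is a coherent extension of }\phi\}=\big[\,\underline R_\phi(X),\,R_\phi(X)\,\big].$$

*The lower endpoint is attained by a supremum of countably additive probabilities.*

The proof is in Appendix A.1. The formula has a simple reading. Some prior must give weight $\phi(t)$ to the worst fraction $t$ of outcomes. Within that fraction, and within its complement, an optimist can still place the largest weights on the smallest losses. These two reversals together form a reflection of the circle.

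**Example 8.** Let $\phi(t)=2t-t^2$. Fröhlich and Williamson (2024) show that its law invariant extensions range from the Dutch risk measure $\operatorname{Du}(X)=\mathbb E[X]+\mathbb E[(X-\mathbb E[X])^+]$ to $\operatorname{MaxV}(X)=\int_0^1(2-2s)X^*(s)\,ds$. We compute

$$(X^*\circledast\phi')(t)=2\int_0^1sX^*(s)\,ds+2\int_0^t\big(X^*(s)-\mathbb E[X]\big)\,ds.$$

Maximizing over $t$ gives

$$\underline R_\phi=2\operatorname{Du}-\operatorname{MaxV}.$$

So the Dutch risk measure, which is the lowest law invariant assessment, is exactly the midpoint of the range of all coherent assessments. For a uniform loss on $[0,1]$, that range is $[7/12,2/3]$ and $\operatorname{Du}(X)=5/8$. This $\phi$ has no smallest coherent extension: such an extension would equal the law invariant functional $\underline R_\phi$, and so would dominate $\operatorname{Du}$.

Fröhlich and Williamson also prove that a mixture of the expectation and a conditional value at risk is the only law invariant coherent risk measure with its fundamental function. This uniqueness survives without law invariance, and it characterizes these mixtures.

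**Theorem 9.** *For $\phi\in\Phi_{0+}$, the following are equivalent.*

*(a) $\phi$ has exactly one coherent extension.*

*(b) Every coherent extension of $\phi$ is law invariant.*

*(c) $\phi(t)=\beta t+(1-\beta)\min\{1,t/(1-\alpha)\}$ for some $\alpha\in[0,1)$ and $\beta\in[0,1]$.*

The proof is in Appendix A.2.

## 5 The Embedding Theorem without Rearrangement Invariance

We now return to arbitrary fundamental functions. Monotonicity alone gives the weak estimate $R(X)\ge\sup_t\phi(t)X^*(t)$ for $X\ge0$. This estimate controls the Marcinkiewicz norm only when $\frac{\phi(t)}t\int_0^t ds/\phi(s)$ is bounded, which is the continuous form of the condition of Dilworth et al. (2003). The condition fails whenever $\phi'(0)$ is finite, for instance in Example 8. Exact symmetry on events makes it unnecessary.

### 5.1 A Universal Constant

**Theorem 10.** *Let $R$ be monotone, sublinear and event invariant, with fundamental function $\phi$. For every gamble $X\ge0$,*

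$$\|X\|_{M_\phi}\le\kappa R(X).$$

*If $R$ is a coherent risk measure, then also $\|X\|_{TM_\phi}\le(1+\kappa)R(X)$.*

We again average functionals that attain the upper probabilities of nested events. This time the weights are geometric, with a ratio adapted to $\phi$. The following lemma supplies the ratio. We use the convention $0^0=1$.

**Lemma 11.** *Let $0=p_0\le p_1\le\dots\le p_n$, with $p_j/j$ nonincreasing. There is an $r\in[0,1]$ with the following property. If $a\in\{1,\dots,n\}$ and the real numbers $d_1,\dots,d_n$ satisfy*

$$d_j\ge\frac{p_j}a\quad(j\le a),\qquad d_j\ge\frac{p_j-p_{j-b}}b\quad(1\le b\le a<j), \tag{6}$$

*then*

$$\sum_{j=1}^nr^{n-j}d_j\ \ge\ m:=\frac{p_n}{1+(n-1)(1-r)}.$$

The proof is in Appendix A.3. What matters is that the same $r$ serves every $a$.

**Proof of Theorem 10.** Fix $t\in(0,1]$ and disjoint events $A_1,\dots,A_n$, each of measure $t/n$. Let $Y=\sum_iy_i\chi_{A_i}$, with $y_1\ge\dots\ge y_n\ge y_{n+1}=0$. We first show that

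$$\frac{\phi(t)}n\sum_{i=1}^ny_i\le\kappa R(Y). \tag{7}$$

Write $[j]=\{1,\dots,j\}$ and $p_j=\phi(jt/n)$. By Lemma 2, the sequence $(p_j)$ satisfies the hypotheses of Lemma 11. Take $r$ and $m$ from that lemma.

The functional $N(z)=R(\sum_iz_i^+\chi_{A_i})$ is sublinear on $\mathbb R^n$. For each $j$, choose a linear functional $q_j\le N$ that agrees with $N$ at $\chi_{[j]}$. Since $N$ vanishes on nonpositive vectors, $q_j$ is a nonnegative measure on $[n]$. It satisfies

$$q_j([j])=p_j,\qquad q_j(B)\le p_{|B|}\quad(B\subseteq[n]).$$

Fix $a$ and put $d_j=q_j([a])/a$. For $j\le a$, nonnegativity gives $d_j\ge p_j/a$. For $b\le a<j$, every set $B\subseteq[a]$ with $b$ elements satisfies

$$q_j(B)=p_j-q_j([j]\setminus B)\ge p_j-p_{j-b}.$$

The average of $q_j(B)$ over these sets is $bd_j$, so (6) holds.

By Lemma 11, the measure $q=\sum_jr^{n-j}q_j$ satisfies $q([a])\ge am$ for every $a$. Summation by parts gives

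$$m\sum_iy_i\le\sum_a(y_a-y_{a+1})\,q([a])=q(y)\le(1+r+\dots+r^{n-1})R(Y).$$

This proves (7) with $\kappa$ replaced by

$$\frac1n\big(1+(n-1)(1-r)\big)(1+r+\dots+r^{n-1}).$$

For $r\in\{0,1\}$, this number is $1$. Otherwise write $r=e^{-x/n}$ with $x>0$. The number then equals

$$(1-e^{-x})\left(1+\frac1{n(e^{x/n}-1)}\right)\le(1-e^{-x})\Big(1+\frac1x\Big)\le\kappa.$$

Hence (7) holds.

For a general gamble $X=X^*(U)\ge0$, take $A_i=\{(i-1)t/n\le U<it/n\}$ and $y_i=\inf_{s<it/n}X^*(s)$. Then $Y\le X$, and $\frac1n\sum_iy_i\to\frac1t\int_0^tX^*(s)\,ds$ as $n\to\infty$. Taking the supremum over $t$ proves the first assertion.

Finally, the average of $X^*$ over $(t,1)$ is at most $\mathbb E[X]$. For coherent $R$, Theorem 4 therefore gives

$$\|X\|_{TM_\phi}\le\|X\|_{M_\phi}+\mathbb E[X]\le(\kappa+1)R(X).\qquad∎$$

If $R$ is an event invariant Banach function norm, the first inequality extends to unbounded $X$ by truncation. Its function space thus embeds into $M_\phi$ with constant $\kappa$. For the associate norm $R'(Y)=\sup\{\mathbb E[XY]:X\ge0,\ R(X)\le1\}$, we obtain

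$$\mu(A)\le R(\chi_A)\,R'(\chi_A)\le\kappa\,\mu(A).$$

This replaces the identity $R(\chi_A)R'(\chi_A)=\mu(A)$ of the rearrangement invariant theory.

### 5.2 Optimality

The constant $\kappa$ is already forced by the fundamental functions $\phi_n(t)=1-(1-t)^n$ of the expected maximum of $n$ independent copies.

**Theorem 12.** *Neither constant in Theorem 10 can be decreased. This remains true if $R$ is required to be a supremum of countably additive probabilities, $\phi\in\Phi_{0+}$, and $X$ takes at most four values.*

The proof is in Appendix A.4. The extremal loss for $M_\phi$ is a narrow spike on top of a plateau. Its convolution with the nearly exponential density $\phi_n'$ is almost constant along the plateau.

**Remark 13.** Exact invariance is essential to (7). Dilworth et al. (2014, Theorem B) show that every greedy basis can be renormed to be 1-unconditional and $(1+\varepsilon)$-democratic. This applies to the basis of Tsirelson's space, which has a fundamental function of linear growth and is not equivalent to the basis of $\ell_1$. So if the norms of indicators of equally many cells may differ by a factor $1+\varepsilon$, no constant independent of $n$ is possible in (7).

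## 6 Conclusion

A symmetric upper probability constrains all of its coherent extensions, including those that are not law invariant. They have the base probability in their envelopes, they are averse unless they equal the expectation, and they satisfy the two Marcinkiewicz bounds in (1) up to the sharp factors $\kappa$ and $1+\kappa$. These conclusions hold for every fundamental function. We have proved the exact range of assessments and the uniqueness criterion for $\phi\in\Phi_{0+}$, and we leave their counterparts for other fundamental functions open.

## Appendix A. Proofs

### A.1 Proof of Theorem 7

The periodic function $h$ is locally absolutely continuous, with $h'=\phi'-1$. Thus

$$b+h(t)-h(t-b)=\int_0^b\phi'(t-s)\,ds.$$

Applying (3) to the gamble $X^*$ and the probability with density $\phi'(t-\cdot)$ gives

$$\mathbb E[X]+G_X(t)=(X^*\circledast\phi')(t). \tag{8}$$

By Lemma 3, every coherent extension satisfies $R(X)\ge\underline R_\phi(X)$. Every $Q\in\mathcal Q_R$ satisfies $Q(X>\lambda)\le\phi(S_X(\lambda))$, so (3) also gives $R(X)\le R_\phi(X)$. The coherent extensions form a convex set that contains $R_\phi$. It remains to attain the lower endpoint.

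Write $X=X^*(U)$. For an event $A$ of measure $t$, let $H_A(u)=\mu(A\cap\{U>u\})$, and define

$$\tau_A=\begin{cases}H_A(U)&\text{on }A,\\ t+H_{A^c}(U)&\text{on }A^c.\end{cases}$$

The functions $H_A$ and $H_{A^c}$ are continuous. By the probability integral transform, $\tau_A$ maps $\mu|_A$ to Lebesgue measure on $[0,t]$, and $\mu|_{A^c}$ to Lebesgue measure on $[t,1]$.

Let $Q_A$ be the probability with density $\phi'(\tau_A)$. This density has decreasing rearrangement $\phi'$. Hence $Q_A(E)\le\phi(\mu(E))$ for every event $E$, with equality for $E=A$. It follows that

$$R_U:=\sup_AQ_A$$

is a coherent extension of $\phi$.

Let $B=\{U<b\}$ and $c=\mu(A\cap B)$. Under $\tau_A$, the set $A\cap B$ corresponds to $[t-c,t]$, and $B\setminus A$ corresponds to $[1-b+c,1]$. Thus

$$Q_A(B)=\phi(t)-\phi(t-c)+1-\phi(1-b+c).$$

Replace $c$ by $c'=\min\{t,b\}\ge c$ on the right. This adds the increment of $\phi$ over $[t-c',t-c]$ and subtracts its increment over $[1-b+c,1-b+c']$. The two intervals have equal length. The first lies to the left of the second, because $\mu(A\cup B)\le1$ gives $t\le1-b+c$. By concavity, the right-hand side does not decrease.

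Its value at $c'$ is $b+h(t)-h(t-b)$, as in the two cases of Lemma 3. By (3), (4) and (8),

$$Q_A(X)\le(X^*\circledast\phi')(t)\le\underline R_\phi(X).$$

Hence $R_U(X)=\underline R_\phi(X)$. ∎

### A.2 Proof of Theorem 9

Condition (c) says that, for some $t\in[0,1]$, the function $\phi'$ is constant on each of $(0,t)$ and $(t,1)$. In that case $\phi'(t-s)=\phi'(s)$ almost everywhere, so $\underline R_\phi\ge R_\phi$. Theorem 7 then gives (a). Next, (a) implies (b), because $R_\phi$ is law invariant.

Assume (b). Let $U$ be uniform and $X=1-U$, so that $X^*(s)=1-s$. The extension $R_U$ from Appendix A.1 is law invariant, and $\tau_\Omega=1-U$. Therefore

$$\underline R_\phi(X)=R_U(1-U)=R_U(U)\ge\mathbb E[U\phi'(1-U)]=R_\phi(X).$$

At a point $t$ that maximizes the convolution, this reads

$$\int_0^1\!\!\int_0^b\phi'(t-s)\,ds\,db\ge\int_0^1\phi(b)\,db.$$

The inner integral is continuous in $b$ and at most $\phi(b)$, so it equals $\phi(b)$ for every $b$. Thus $\phi'(t-s)=\phi'(s)$ almost everywhere. On each of $(0,t)$ and $(t,1)$, the left side is nondecreasing in $s$ and the right side is nonincreasing. Both are therefore constant there, which is (c). ∎

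### A.3 Proof of Lemma 11

*Choice of $r$.* Define $K_0=0$ and $K_j=rK_{j-1}+p_j$. For $r=0$,

$$K_n-K_{n-1}=p_n-p_{n-1}\le p_n/n=K_n/n.$$

For $r=1$, we have $K_n-K_{n-1}=p_n\ge K_n/n$. By continuity, some $r\in[0,1]$ satisfies $K_n-K_{n-1}=K_n/n$. Substituting into $p_n=K_n-rK_{n-1}$ gives

$$K_n-K_{n-1}=\frac{K_n}n=m. \tag{9}$$

*Comparison with chords.* Fix $a$ and $(d_j)$ as in (6). Put $V_0=0$ and $V_j=rV_{j-1}+d_j$. We must prove $V_n\ge m$. For $1\le b\le a\le j\le n$, let

$$\sigma(j,b)=\frac{K_j-K_{j-b}}b.$$

The first part of (6) gives $V_a\ge K_a/a=\sigma(a,a)$. For $j>a$, we have $\sigma(j,b)=r\sigma(j-1,b)+(p_j-p_{j-b})/b$. The second part of (6) therefore gives

$$V_j-\sigma(j,b)\ge r\big(V_{j-1}-\sigma(j-1,b)\big). \tag{10}$$

For $a\le j\le n$, let $b_j$ be the least $b\in\{1,\dots,a\}$ with $\sigma(j,b)\le V_j$. By (10), it exists and $b_a\ge b_{a+1}\ge\dots\ge b_n$.

If $b_n=1$, then $V_n\ge K_n-K_{n-1}=m$, and we are done. From now on, assume that every $b_j$ is at least $2$.

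*The sequence $V_a,\dots,V_n$ increases.* Let $a\le j<n$ and $b=b_j$. Inequality (10) and the minimality of $b_j$ and $b_{j+1}$ give

$$bV_{j+1}\ge b\,\sigma(j+1,b)=\sigma(j+1,1)+(b-1)\sigma(j,b-1)>V_{j+1}+(b-1)V_j.$$

Hence $V_{j+1}>V_j$.

*Induction.* We claim that

$$K_i\le iV_n\qquad(a-b_a<i\le n).$$

First let $i=a-b$ with $0\le b<b_a$. We have $K_a\le aV_a$, and the minimality of $b_a$ gives $K_a-K_i\ge bV_a$. Thus $K_i\le iV_a\le iV_n$.

Now let $i>a$. Since $b_i\le b_a$, we have $a-b_a<i-b_i<i$. The induction hypothesis gives

$$K_i\le K_{i-b_i}+b_iV_i\le(i-b_i)V_n+b_iV_n=iV_n.$$

This proves the claim. Taking $i=n$ and using (9) yields $V_n\ge m$. ∎

### A.4 Proof of Theorem 12

By Theorem 7, it suffices to compare the two norms with $\underline R_\phi$. All gambles below are nonincreasing functions on $[0,1]$, so they equal their rearrangements. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $t$.

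*The constant $\kappa$.* Let $x=1.793\ldots$ attain the maximum in (2). For $n\ge2$, put $T=x/n$ and

$$\phi_n(t)=1-(1-t)^n,\qquad X_n=n\chi_{[0,n^{-2})}+\chi_{[0,T)}.$$

Then $X_n$ is supported in $[0,T]$ and $\mathbb E[X_n]=(1+x)/n$. Since $\phi_n(T)\ge1-e^{-x}$,

$$\|X_n\|_{M_{\phi_n}}\ge\frac{\phi_n(T)}T\int_0^TX_n(s)\,ds\ge\kappa. \tag{11}$$

The value $(\chi_{[0,b)}\circledast\phi_n')(t)$ is the mass that $\phi_n'$ gives to the circular arc $[t-b,t]$. Any part of that arc which wraps around lies in $[1-b,1]$ and has mass at most $b^n$. With $u=(t-n^{-2})^+$, we obtain

$$(X_n\circledast\phi_n')(t)\le n\big(\phi_n(t)-\phi_n(u)\big)+\phi_n(t)+n^{1-2n}+T^n.$$

Concavity gives $\phi_n(t)-\phi_n(u)\le(1-u)^{n-1}/n$. Consequently,

$$(X_n\circledast\phi_n')(t)\le(1-u)^{n-1}+\phi_n(u)+o(1)=1+u(1-u)^{n-1}+o(1)=1+o(1), \tag{12}$$

since $u(1-u)^{n-1}\le1/n$. Thus $\underline R_{\phi_n}(X_n)\le1+o(1)$. Together with (11), this shows that $\kappa$ is optimal.

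*The constant $1+\kappa$.* Fix $\delta\in(0,1/2)$ and put $\eta=\delta^2$. Let $\gamma(t)=\min\{1,t/(1-\delta)\}$ and $W=\delta^{-1}\chi_{[0,\delta)}$. For $n$ so large that $T<\eta$, define

$$\psi_n=\eta\phi_n+(1-\eta)\gamma\in\Phi_{0+},\qquad Y_n=\eta^{-1}X_n+W.$$

The gamble $Y_n$ takes four values. By bilinearity,

$$Y_n\circledast\psi_n'\le X_n\circledast\phi_n'+W\circledast\gamma'+\eta\,W\circledast\phi_n'+\eta^{-1}X_n\circledast\gamma'.$$

The third term is at most $\eta/\delta=\delta$. The fourth is at most $2\mathbb E[X_n]/\eta=o(1)$. We bound the first two terms on two ranges of $t$.

For $t\in[0,\eta]$, the first term is at most $1+o(1)$ by (12). Since $\gamma'$ vanishes on $(1-\delta,1)$, the second equals $\gamma(t)/\delta\le\delta/(1-\delta)$.

For $t\in[\eta,1]$, the first term is at most $\mathbb E[X_n]\,\phi_n'(\eta-T)=(1+x)(1-\eta+T)^{n-1}=o(1)$. The second is at most $1/(1-\delta)$.

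Together, these estimates give

$$\underline R_{\psi_n}(Y_n)\le\frac1{1-\delta}+\delta+o(1).$$

Now evaluate the expression defining $\|Y_n\|_{TM_{\psi_n}}$ at $t=T$. Its first summand is at least $\kappa$, by (11). Its second summand is at least

$$(1-\psi_n(T))\int_T^1W(s)\,ds\ge(1-\eta-2T)(1-T/\delta)=1-\delta^2-o(1).$$

Any admissible constant is therefore at least

$$\frac{\kappa+1-\delta^2}{(1-\delta)^{-1}+\delta}.$$

Letting $\delta\downarrow0$ completes the proof. ∎
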